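\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{condition}[definition]{Condition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\dopt}{\delta_{\mathrm{opt}}}
\renewcommand{\hat}{\widehat}
\DeclareMathOperator{\rank}{rank}
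\DeclareMathOperator{\dv}{div}

\title{\bf The Price of a Wrong Core: Exact Risk Theory for
Misspecified Dual-Channel Tensor Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A dual-channel tensor neural network (DC-TNN) predicts from a low-rank core of
its input and a sparse selection of raw entries. Its theory assumes that the
core is correctly specified. We ask what a {\em wrong} core costs, and find that
the sparse channel repairs it by averaging entries that are otherwise
irrelevant. If the effective dimension is at least twice the smoothness of the
regression function, the repair is free in rate: every core, including the empty
one, gives the minimax rate up to a logarithm. Below this threshold we find the
{\em exact price}. At penalty level $\lambda$, the excess risk is asymptotic to
$\sigma\Gamma\sqrt\lambda$ and the number of selected entries to
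$\sigma\Gamma/\sqrt\lambda$. Here $\sigma^2$ is the entrywise noise variance,
and $\Gamma$ is a {\em tensor nuclear norm} of the gradient of the regression
function, taken modulo the directions that the core resolves. The formula does
not require Gaussian noise, and it makes the size of the selected set a
consistent measure of excess risk. Finally, the two ways of confusing CP with
Tucker structure are not symmetric. A CP core with too few terms pays the price
on Tucker data, whereas on generic CP data of rank $R$ a Tucker core computed by
HOSVD loses nothing in rate once the {\em product} of its ranks reaches $R$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Regression on tensor covariates usually begins with the choice of a low-rank
format and its ranks. In the {\em dual-channel tensor neural network} of
\citet{chen2026dual}, this choice determines the input of one channel, a Tucker
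or CP core. A second channel reads sparse linear combinations of the entries, so
that localized effects are not lost. Those authors bound the risk when the core
is correct, and they propose a conformal procedure for deciding between formats.

Between these two contributions lies a basic question: {\em how much is lost if
the format or the rank is wrong?} For a model that sees only the core, the answer
is a bias that never disappears. For the DC-TNN it is less clear. The refinement
channel acts on the raw tensor, and every raw entry is a noisy measurement of
the latent core. The network can therefore buy back the missing directions, at
the cost of one unit of penalty per entry.

We show that the penalized estimator makes this purchase, and makes it optimally
to first order. Averaging $s$ entries leaves an error of order $1/s$ and costs
$\lambda s$, which suggests the order $\sqrt\lambda$. The constant depends on
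which entries are averaged, and that is a problem of {\em optimal experimental
design}. Because the loading of each entry is a rank-one tensor, the value of
the design problem is a nuclear norm. The main work is to prove that no
nonlinear use of the two channels does better.

Our contributions are the following.
\begin{itemize}
\item {\em Guarantees for an Arbitrary Core.} We prove a finite-sample risk bound
that assumes no relation between the fitted core and the true loadings
(Theorem~\ref{thm:any}). With smoothness $\beta$ and effective dimension
$d\ge2\beta$, it is minimax optimal up to a logarithm.
\item {\em Exact Price of Misspecification.} In a regime that includes the usual
tuning for $d<2\beta$, we determine the risk and the size of the selected set,
with their leading constants (Theorem~\ref{thm:exact}).
\item {\em An Information Inequality for Narrow Channels.} We show that $o(s)$
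linear measurements of $s$ noisy entries carry, to first order, no more Fisher
information than the entries would under Gaussian noise
(Lemma~\ref{lem:info}). This is why only the noise variance enters the price.
\item {\em Consequences for Structure Selection.} We determine when a Tucker core
suffices for generic CP data (Theorem~\ref{thm:hosvd}), and show that counting
selected entries identifies the better of two cores
(Corollary~\ref{cor:select}).
\end{itemize}

\subsection{Related Work and Our Distinctions}

\noindent\textbf{Factor-augmented and dual-channel networks.}
For vector covariates, the combination of estimated factors with a sparse
selection layer is due to \citet{fan2024factor}, who build on the diversified
projections of \citet{fan2022learning}. It has been extended to transfer
learning \citep{chai2026smart} and to tensors \citep{chen2026dual}. The risk
bounds in these works allow too many factors. They require, however, that the
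projection be injective on the factor space, and they give no rate when a
direction is lost. {\em We treat the non-injective case}, and we obtain matching
constants as well as rates.

\smallskip\noindent\textbf{Linear prediction under latent factors.}
It is known that a linear predictor can succeed without estimating the factors.
See \citet{bing2021prediction} for a general analysis and
\citet{bratsberg2025bad} for in-sample upper bounds on the Lasso. The order
$\sqrt{\log D/n}$ in dimension $D$ is also familiar from Maurey's
sparsification argument \citep{rigollet2011exponential}.
Theorem~\ref{thm:any} carries this averaging idea over to networks.
Theorem~\ref{thm:exact} needs in addition a sharp lower bound for arbitrary
nonlinear functions of a dense channel and a sparse one.

\smallskip\noindent\textbf{Optimal design and information bounds.}
The link between linear design criteria and convex gauges is due to
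\citet{elfving1952optimum} and \citet{studden1971elfving}, and
Lemma~\ref{lem:design} is a form of their theorem. Our lower bound follows the
proof of the van Trees inequality in \citet{gill1995applications}.
Lemma~\ref{lem:info} adapts the variational method of \citet{ball2003entropy} and
\citet{artstein2004rate} from weighted sums to projections of growing rank. The
Vandermonde example in the proof of Theorem~\ref{thm:hosvd} follows
\citet{jiang2001almost}, who showed that generic Khatri--Rao products have full
rank. What is new there is that the particular projections chosen by HOSVD
behave like generic ones.

\smallskip\noindent\textbf{Organization.}
Section~\ref{sec:model} gives the model and the estimator.
Section~\ref{sec:risk} states the risk results, Section~\ref{sec:select} applies
them to the choice of structure, and Section~\ref{sec:conc} concludes. All proofs
are in the appendices.

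\section{Dual-Channel Networks with an Arbitrary Core}\label{sec:model}

\subsection{Model Formulation and Assumptions}

Let $X\in\RR^D$ be the vectorization of a tensor
$\cX\in\RR^{D_1\times\cdots\times D_M}$, where $D=\prod_mD_m$. We observe
$n\ge2$ independent copies of $(X,y)$ from the core-refinement model
\begin{equation}\label{eq:model}
X=AC+V,\qquad y=f^*(C,V_J)+\varepsilon .
\end{equation}
The latent core is $C\in\RR^r$, the set $J\subset[D]$ indexes the relevant
entries, and the {\em effective dimension} is $d=r+|J|$. For Tucker data,
$A=A_1\otimes\cdots\otimes A_M$ with $A_m\in\RR^{D_m\times R_m}$ and
$r=\prod_mR_m$. For CP data, $A$ is the Khatri--Rao product of matrices
$A_m\in\RR^{D_m\times R}$ and $r=R$. We write $a_j$ for the rows of $A$, and an
index set in a subscript selects rows.

\begin{condition}[Core-refinement model]\label{cond:model}
For constants $b\ge1$, $c_->0$ and $\beta\ge1$:

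\noindent (i) [\textbf{Pervasive loadings.}] $\max_j\|a_j\|\le b$ and
$A^\top A\succeq c_-DI_r$.

\noindent (ii) [\textbf{Boundedness and weak dependence.}] The entries of $C$,
$V$ and $X$ lie in $[-b,b]$, and $\EE VV^\top\preceq b^2I_D$.

\noindent (iii) [\textbf{Smoothness.}] $f^*$ has H\"older norm of order $\beta$
at most $b$ on $\RR^d$.

\noindent (iv) [\textbf{Noise.}] $\EE[\varepsilon\mid C,V]=0$ and
$\EE[\exp(\varepsilon^2/b^2)\mid C,V]\le2$.
\end{condition}

Since $V_J=X_J-A_JC$, the regression function equals $F(Z)$, where
\[
Z=(C,X_J),\qquad F(c,x)=f^*(c,x-A_Jc).
\]
The {\em excess risk} of a predictor $g$ is $\cR(g)=\EE|g(X)-F(Z)|^2$. The
expectation is over a new observation, with all fitted quantities held fixed.

\subsection{Two-Stage Training}

The first stage produces a matrix $U\in\RR^{D\times k}$, and the core channel
receives $U^\top X$. Let $P$ be the orthogonal projection onto the column space
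of $U$. The empty core $k=0$ is allowed. With $B$ the weight bound below, we
admit two kinds of first stage.
\begin{itemize}
\item[(a)] $U$ is independent of the training sample and has entries in $[-B,B]$.
In this case put $D_0=0$.
\item[(b)] $U=U_0U_1$ is any function of the training sample, where the $k$
columns of $U_0$ are rank-one tensors of unit norm and $U_1\in[-B,B]^{k\times k}$.
Tucker and CP cores have this form. In this case put $D_0=\sum_mD_m$.
\end{itemize}

With unrestricted cross-channel weights, a dual-channel network is a fully
connected ReLU network on the concatenated inputs. Let $\mathcal F$ be the class
of such networks with $k+K$ inputs, $L$ hidden layers of total width $W$, weights
and biases in $[-B,B]$, and output truncated to $[-b,b]$. For $f\in\mathcal F$
and a selector $\Theta\in[-B,B]^{K\times D}$, put
\[
g_{f,\Theta}(X)=f(U^\top X,\Theta X),\qquad
\Psi(\Theta)=\sum_{i,j}\min\{|\Theta_{ij}|/\tau,1\}.
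\]
The second stage returns $\hat g=g_{\hat f,\hat\Theta}$, where
$(\hat f,\hat\Theta)$ minimizes
\begin{equation}\label{eq:objective}
\frac1n\sum_{i=1}^n\{y_i-g_{f,\Theta}(X_i)\}^2+\lambda\Psi(\Theta)
\end{equation}
up to a deterministic tolerance $\dopt$. This is the estimator of
\citet{chen2026dual}, except that we apply the weight bound to the selector too.
The number of {\em selected entries} $\hat s$ is the number of columns of
$\hat\Theta$ that contain a weight of modulus at least $\tau$. Thus
$\hat s\le\Psi(\hat\Theta)$.

Throughout, $r,|J|,k,M$ are fixed, $\ell_n=\log(nD)$, and
\[
B=(nD)^{c_0},\qquad d+r^2\le K\le W,\qquad W_0\le W\le n,\qquad
\tau^{-1}\ge bnD(WB)^{L+1},
\]
where $L,c_0,W_0$ are sufficiently large constants. Other constants may depend on
these fixed quantities and on those in Condition~\ref{cond:model}. We collect
the errors that have nothing to do with the quality of the core in
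\[
\Delta_n=W^{-4\beta/d}+\frac{(W^2+D_0)\ell_n}{n}+\dopt .
\]

\section{Statistical Guarantees under Misspecification}\label{sec:risk}

\subsection{Finite-Sample Risk Bounds for Any Core}

\begin{theorem}[Repair by the refinement channel]\label{thm:any}
Under Condition~\ref{cond:model} there is a constant $c_1$ such that, if
$c_1\ell_n/n\le\lambda\le1$, then with probability at least $1-2/n$,
\[
\cR(\hat g)+\lambda\hat s\ \lesssim\
\underbrace{\Delta_n}_{\text{network}}
+\underbrace{D^{-1}}_{\text{latent core}}
+\underbrace{\sqrt\lambda}_{\text{repair}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:any}. Substituting the usual tuning
\begin{equation}\label{eq:tuning}
W\asymp(n/\ell_n)^{d/(4\beta+2d)},\qquad c_1\ell_n/n\le\lambda\lesssim\ell_n/n,
\qquad\dopt\lesssim W^{-4\beta/d}
\end{equation}
gives the following rate.

\begin{corollary}\label{cor:rate}
Assume Condition~\ref{cond:model} and \eqref{eq:tuning}, with
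$\sqrt n\le D\le n^{O(1)}$ and $D_0\lesssim\sqrt{n/\log n}$. For large $n$ and
any core, with probability at least $1-2/n$,
\[
\cR(\hat g)\lesssim\Big(\frac{\log n}{n}\Big)^{\frac{2\beta}{2\beta+d}}
+\Big(\frac{\log n}{n}\Big)^{\frac12}.
\]
\end{corollary}

\begin{remark}[\bf The threshold $d=2\beta$]
Up to the logarithm, the first term is the minimax rate when $Z$ itself is
observed \citep{stone1982optimal}. It dominates exactly when $d\ge2\beta$. In
that range no choice of core can improve the worst-case exponent. For a
$3\times3\times3$ latent core and $18$ relevant entries, the dimensions used by
\citet{chen2026dual}, this covers all $1\le\beta\le22.5$.
Corollary~\ref{cor:small} will show that the threshold is sharp.
\end{remark}

\subsection{The Exact Price of a Wrong Core}

We now let $n\to\infty$, with $D$, $A$ and the tuning depending on $n$, so that
\begin{equation}\label{eq:scaling}
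\lambda\to0,\qquad D\sqrt\lambda\to\infty,\qquad K\sqrt\lambda\to0,\qquad
\Delta_n=o(\sqrt\lambda).
\end{equation}
Under \eqref{eq:tuning}, this holds if $d<2\beta$ and
$1+D_0\ll\sqrt{n/\ell_n}\ll D$.

\begin{condition}[Regularity]\label{cond:reg}
We have $\beta>1$. The function $f^*$, the matrix $A_J$, and the laws and the set
below do not depend on $n$.

\noindent (i) [\textbf{Core.}] $C$ has a density that is continuous and positive
on an open set of probability one.

\noindent (ii) [\textbf{Entrywise noise.}] The entries of $V$ are i.i.d.,
independent of $C$, with mean $0$ and variance $\sigma^2$. Their density
$p\in C^1(\RR)$ is positive exactly on a bounded open interval. The score
$\rho=-p'/p$ and the Stein kernel $\chi(v)=p(v)^{-1}\int_v^\infty up(u)\,du$ are
square integrable under $p$.

\noindent (iii) [\textbf{Loading profile.}] A compact set $\cA\subset\RR^r$
contains all rows $a_j$. For each open set that meets $\cA$, the fraction of rows
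lying in it has positive lower limit.
\end{condition}

Part (ii) holds, for example, for $p(v)\propto(1-v^2)_+^2$. The next condition
names the latent directions that the fitted core resolves.

\begin{condition}[Resolved subspace]\label{cond:core}
The following hold, with all limits in probability.

\noindent (i) [\textbf{Delocalization.}] $\max_jP_{jj}/\sqrt\lambda\to0$.

\noindent (ii) [\textbf{Separation.}] For a fixed subspace $\cE\subset\RR^r$, the
largest $\dim\cE$ eigenvalues of $\sqrt\lambda\,A^\top PA$ tend to infinity, the
span $\cE_n$ of their eigenvectors tends to $\cE$, and the other eigenvalues tend
to zero.

\noindent (iii) [\textbf{Scale.}] With probability tending to one, the nonzero
singular values of $U$ are at least $1/n$.
\end{condition}

A correct core has $\cE=\RR^r$, and the empty core has $\cE=\{0\}$. Incoherent
loadings have $P_{jj}\lesssim1/D$ and so satisfy (i).
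Theorem~\ref{thm:hosvd} verifies the whole condition for HOSVD on CP data.

Let $L^2$ be the space of square integrable functions of $Z$, with norm
$\|\cdot\|_2$. Let $G=\nabla_cF(Z)$ be the gradient of the regression function in
the latent core, with the raw entries $X_J$ held fixed.

\begin{definition}[Price of a core]\label{def:price}
For a subspace $\cE\subset\RR^r$,
\[
\Gamma(\cE)=\inf\Big\{\sum_l\|u_l\|_2:\ u_l\in L^2,\ \alpha_l\in\cA,\
G-\sum_lu_l\alpha_l\in\cE\ \text{almost surely}\Big\},
\]
where the sums are finite.
\end{definition}

The set $\cA$ spans $\RR^r$ and lies in the ball of radius $b$. Hence
$\Gamma(\cE)$ is finite, and by the triangle inequality
\begin{equation}\label{eq:gammalow}
\Gamma(\cE)\ge b^{-1}\big(\EE\,\mathrm{dist}(G,\cE)^2\big)^{1/2}.
\end{equation}
In particular, the price is zero exactly when $G\in\cE$ almost surely.

\begin{theorem}[Exact risk and selection size]\label{thm:exact}
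Assume Conditions~\ref{cond:model}, \ref{cond:reg}, \ref{cond:core} and
\eqref{eq:scaling}. For every $\epsilon>0$ there is a constant $c_\epsilon$ such
that, if $\lambda\ge c_\epsilon\ell_n/n$, then with probability tending to one,
\[
\Big|\frac{\cR(\hat g)}{\sqrt\lambda}-\sigma\Gamma(\cE)\Big|\le\epsilon,
\qquad
\big|\hat s\sqrt\lambda-\sigma\Gamma(\cE)\big|\le\epsilon .
\]
In particular, if $n\lambda/\ell_n\to\infty$, then $\cR(\hat g)/\sqrt\lambda$ and
$\hat s\sqrt\lambda$ both converge in probability to $\sigma\Gamma(\cE)$.
\end{theorem}

The proof occupies Appendices~\ref{app:tools} and~\ref{app:exact}. The statement
concerns each fixed regression function, and involves no worst case.

\begin{remark}[\bf The price is a nuclear norm]\label{rem:nuclear}
Take Tucker data in which the rows of each $A_m$ are unit vectors, with a
limiting empirical law of full support on the sphere. Then $\cA$ is the set of
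rank-one tensors of unit norm. View $G$ as a tensor of order $M+1$ in
$L^2\otimes\RR^{R_1}\otimes\cdots\otimes\RR^{R_M}$. Definition~\ref{def:price}
then reads
\[
\Gamma(\cE)=\inf\{\|G-G'\|_*:G'\in L^2\otimes\cE\},
\]
where $\|\cdot\|_*$ is the tensor nuclear norm. Other loading profiles give the
corresponding projective norms. If $J=\emptyset$ and
$f^*(C)=\langle\mathcal B,C\rangle$ on the support of $C$, we may replace each
$u_l$ by its mean, so $\Gamma(\cE)$ is the nuclear-norm distance from
$\mathcal B$ to $\cE$. No such norm appears in the objective
\eqref{eq:objective}.
\end{remark}

\begin{remark}[\bf Why only the variance matters]
For non-Gaussian noise, $\EE\rho^2>\sigma^{-2}$, and an efficient use of $s$
entries improves on their average. The network cannot realize this gain, because
the entries reach it through only $K\ll\lambda^{-1/2}$ linear forms. Our lower
bound (Proposition~\ref{prop:lower}) holds for every measurable function of the
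two channel inputs. The limitation therefore lies in the selection layer, and
larger hidden layers do not remove it.
\end{remark}

\section{Consequences for Low-Rank Structure Selection}\label{sec:select}

\subsection{CP versus Tucker}

A delocalized core with too few coordinates always pays, whatever its format.

\begin{corollary}[Undersized cores]\label{cor:small}
Assume Conditions~\ref{cond:model}, \ref{cond:reg}, \ref{cond:core}(i) and
\eqref{eq:scaling}, with $\lambda\ge c_1\ell_n/n$. If $k<\rank\EE GG^\top$, then
with probability tending to one,
\[
\cR(\hat g)\asymp\sqrt\lambda,\qquad \hat s\asymp1/\sqrt\lambda .
\]
\end{corollary}

This applies to a CP core with fewer than $\prod_mR_m$ terms on Tucker data,
whenever $\EE GG^\top$ is nonsingular. The opposite mistake is much milder. A CP
signal with $R$ linearly independent factors in each mode has multilinear rank
$(R,\dots,R)$, so one might expect to need a Tucker core with $R^M$ entries.
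Generically, $R$ entries are enough.

To state this, fix $1\le k_m\le R$ and put $k=\prod_mk_m$. The {\em HOSVD core}
is $U=\hat A_1\otimes\cdots\otimes\hat A_M$, where $\hat A_m$ holds $k_m$ leading
orthonormal eigenvectors of $\sum_i\cX_{i(m)}\cX_{i(m)}^\top$, and $\cX_{i(m)}$
is the mode-$m$ unfolding. It may be computed from the training sample or from an
independent sample of size $n$.

\begin{theorem}[Tucker cores on CP data]\label{thm:hosvd}
Let $M\ge2$, and fix the law of $C\in\RR^R$. For Lebesgue almost every tuple
$(\Omega_1,\dots,\Omega_M)$ of positive definite $R\times R$ matrices, the
following holds. Consider CP data satisfying Conditions~\ref{cond:model} and
\ref{cond:reg}(i)--(ii), where the $A_m$ have uniformly bounded entries and
$A_m^\top A_m/D_m\to\Omega_m$. Let $c_1\ell_n/n\le\lambda\le1$ and
$D\sqrt\lambda\to\infty$. Then the HOSVD core satisfies
Condition~\ref{cond:core} with
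\[
\dim\cE=\min\Big\{R,\prod_{m=1}^Mk_m\Big\}.
\]
If $\prod_mk_m\ge R$, then with probability tending to one,
$\cR(\hat g)\lesssim\Delta_n+D^{-1}+\lambda|J|$.
\end{theorem}

The proof is in Appendix~\ref{app:hosvd}. The last bound has no repair term, and
Tucker ranks $\lceil R^{1/M}\rceil$ suffice for it.

\begin{remark}[\bf Genericity]
The mechanism is that non-orthogonal factors leak into the leading directions of
every mode. If all $\Omega_m=I$ and the $\EE C_j^2$ are distinct, the limit of
$A^\top PA/D$ has rank only $\min_mk_m$, by formula \eqref{eq:G} below. The
constants in Theorem~\ref{thm:hosvd} are thus not uniform in $\Omega$.
\end{remark}

\subsection{Selection by Counting Entries}

The two limits in Theorem~\ref{thm:exact} are equal, which gives the next result
at once.

\begin{corollary}[The penalty measures the excess risk]\label{cor:select}
Assume the conditions of Theorem~\ref{thm:exact}, with
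$n\lambda/\ell_n\to\infty$.

\noindent (i) If $\Gamma(\cE)>0$, then $\lambda\hat s/\cR(\hat g)\to1$ in
probability.

\noindent (ii) Suppose two cores are fitted with the same $\lambda$, and
$\Gamma(\cE^{(1)})<\Gamma(\cE^{(2)})$. With probability tending to one, the first
fit has both the smaller risk and the smaller number of selected entries.
\end{corollary}

Part (i) uses neither held-out data nor the variance of $\varepsilon$. It also
carries a warning about interpretation. When the price is positive, $\hat s$
diverges while $|J|$ is fixed, so almost all selected entries are proxies for the
core and have no local effect.

\begin{remark}[\bf The refinement channel can reverse a ranking]
In Remark~\ref{rem:nuclear}, take $M=2$, $R_1=R_2=3$, and rows equidistributed on
the sphere. Let $C$ have independent entries of unit variance, and let
$f^*=3C_{11}+2C_{22}+2C_{33}$ on its support. One core keeps the first loading
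vector in each mode, and another keeps the last two. The best predictors from the
resolved coordinates alone have excess risks $2^2+2^2=8$ and $3^2=9$. The prices
are $2+2=4$ and $3$. The first core is better by itself, and the second is better
inside a DC-TNN.
\end{remark}

\section{Conclusion}\label{sec:conc}

The cost of a wrong core in a dual-channel network is governed by the subspace
that the core resolves, and not by the name of its format. The refinement channel
supplies the remaining directions at excess risk $\sigma\Gamma\sqrt\lambda$. This
cost affects the worst-case exponent only when $d<2\beta$, and it can then be
read off from the number of selected entries.

Our results concern near-global minimizers of the squared loss under pervasive
loadings. The exact constant also uses i.i.d.\ entrywise noise, and it excludes
the boundary case in which an eigenvalue of $A^\top PA$ has exact order
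$\lambda^{-1/2}$. We do not know whether gradient training finds the same repair.

\appendix

\section{Proof of Theorem \ref{thm:any}}\label{app:any}

The letter $c$ denotes constants that may change from line to line. We begin with
a standard oracle inequality, keeping its leading constant close to one.

\begin{lemma}\label{lem:oracle}
Assume Condition~\ref{cond:model}. For $\eta\in(0,1)$ there is $c_\eta$ such that,
if $\lambda\ge c_\eta\ell_n/n$, then with probability at least $1-2/n$,
\[
\cR(\hat g)+\lambda\Psi(\hat\Theta)\le\frac{1+\eta}{1-\eta}\,
\inf_{f,\Theta}\{\cR(g_{f,\Theta})+\lambda\Psi(\Theta)\}+c_\eta\Delta_n .
\]
\end{lemma}

\begin{proof}
In case (a), condition on $U$. In case (b), treat the factor vectors of $U_0$ and
the entries of $U_1$ as $O(D_0)$ further parameters. Let $\Theta^\circ$ be
$\Theta$ with all weights of modulus below $\tau$ set to zero. It has at most
$\Psi(\Theta)$ nonzero weights, and on $[-b,b]^D$,
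\begin{equation}\label{eq:threshold}
|g_{f,\Theta}-g_{f,\Theta^\circ}|\le(WB)^{L+1}bD\tau\le1/n .
\end{equation}
On this cube the predictor is Lipschitz in its parameters, with constant
$(nD)^{O(1)}$. There are at most $(KD)^s$ supports of size $s$. Hence the
predictors with $s$ nonzero selector weights have a $1/n$-net in supremum norm of
cardinality at most $\exp\{c(W^2+D_0+s)\ell_n\}$.

For a fixed $g$ bounded by $b$, put $e=g(X)-F(Z)$ and
$\cR_n(g)=n^{-1}\sum_i(e_i^2-2\varepsilon_ie_i)$. Up to a term free of $g$, this
is the empirical loss. Its mean is $\cR(g)$, and
$\EE|e^2-2\varepsilon e|^m\le m!\,c^m\cR(g)$ for $m\ge2$. By Bernstein's
inequality, $|\cR_n(g)-\cR(g)|\le\eta\cR(g)+ct/(\eta n)$ with probability at least
$1-2e^{-t}$. Take $t$ to be a large multiple of $(W^2+D_0+s)\ell_n$. A union
bound over the nets and over $s\ge0$ then fails with probability at most $1/n$.

By Markov's inequality, $n^{-1}\sum_i\varepsilon_i^2\le2b^2$ except with
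probability $2^ne^{-2n}\le1/n$. On this event, thresholding and passing to the
net change $\cR_n$ and $\cR$ by $O(1/n)$. So for all parameters at once,
\[
|\cR_n(g_{f,\Theta})-\cR(g_{f,\Theta})|\le\eta\cR(g_{f,\Theta})
+c\eta^{-1}\{W^2+D_0+\Psi(\Theta)\}\ell_n/n .
\]
If $\lambda\ge c\eta^{-2}\ell_n/n$, the term containing $\Psi$ is at most
$\eta\lambda\Psi(\Theta)$. Apply this bound to both sides of
$\cR_n(\hat g)+\lambda\Psi(\hat\Theta)\le\cR_n(g_{f,\Theta})+\lambda\Psi(\Theta)+\dopt$.
\end{proof}

We use one approximation result \citep[Theorem~4]{fan2024factor}. For a function
on $[0,1]^d$ with bounded H\"older norm of order $\beta$, and any integer
$N\ge2$, there is a ReLU network of depth $c$, width $cN$ and weights bounded by
$cN^c$ whose uniform error is at most $cN^{-2\beta/d}$. The constants depend only
on $d$, $\beta$ and the H\"older norm.

\begin{lemma}\label{lem:net}
Suppose that $X_J$ is a subvector of $\Theta X$, and that $\hat C$ is a linear
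function of $(U^\top X,\Theta X)$ with coefficients $O(n)$. Then some
$f\in\mathcal F$ satisfies
\[
\cR(g_{f,\Theta})^{1/2}\le\big(\EE|F(\hat C,X_J)-F(Z)|^2\big)^{1/2}
+cW^{-2\beta/d}+2b\,\PP(\|\hat C-C\|>1)^{1/2}.
\]
\end{lemma}

\begin{proof}
After rescaling, approximate $F$ on $[-b-1,b+1]^d$ by a network of width $W$.
Absorb the linear map into its first layer, and pad the depth using
$x=x_+-(-x)_+$. The weights are at most $B$ when $c_0$ is large. If
$\|\hat C-C\|\le1$, then $(\hat C,X_J)$ lies in the cube. Otherwise truncation
keeps the output within $2b$ of $F(\hat C,X_J)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Let $t=\min\{\lceil\lambda^{-1/2}\rceil,\lceil c_-D/(2rb^2)\rceil\}$. We extract
$t$ disjoint sets $S_1,\dots,S_t$ of $r$ rows each. Before each extraction, at
most $r(t-1)\le c_-D/(2b^2)$ rows have been removed. The remaining rows thus
satisfy $\sum a_ja_j^\top\succeq(c_-D/2)I$, so for each unit vector $\theta$ one
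of them has $(a_j^\top\theta)^2\ge c_-/2$. We can therefore pick $r$ rows in turn,
each at distance at least $\sqrt{c_-/2}$ from the span of its predecessors. This
gives $|\det A_{S_i}|\ge(c_-/2)^{r/2}$, and so $\|A_{S_i}^{-1}\|\le c$.

Let $\Theta$ compute $X_J$ and $\hat C=t^{-1}\sum_iA_{S_i}^{-1}X_{S_i}$. Then
$\Psi(\Theta)\le r^2t+|J|$. The error $\hat C-C$ is the image of $V$ under a matrix
of squared Frobenius norm at most $c/t$, so $\EE\|\hat C-C\|^2\le c/t$. Since $F$
is Lipschitz, Lemma~\ref{lem:net} and Markov's inequality give an $f$ with
\[
\cR(g_{f,\Theta})+\lambda\Psi(\Theta)\lesssim W^{-4\beta/d}+t^{-1}+\lambda t
\lesssim W^{-4\beta/d}+D^{-1}+\sqrt\lambda .
\]
Apply Lemma~\ref{lem:oracle} with $\eta=1/2$, and let $c_1$ be its constant.
\end{proof}

\section{Information and Design Lemmas}\label{app:tools}

\begin{lemma}[Information in a narrow channel]\label{lem:info}
Let $V\in\RR^m$ have i.i.d.\ entries as in Condition~\ref{cond:reg}(ii), and let
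$\Pi$ be an orthogonal projection on $\RR^m$. There are centered functions
$\sS_h$ of $V$, linear in $h\in\RR^m$, such that
\begin{equation}\label{eq:score}
\EE[h^\top\nabla u(V)]=\EE[u(V)\sS_h]
\end{equation}
for every $u\in C^1(\RR^m)$ with $u=u\circ\Pi$, and
\[
\EE\sS_h^2\le\frac{\|h\|^2}{\sigma^2}+\kappa\sum_j\Pi_{jj}h_j^2 .
\]
The constant $\kappa$ depends only on $p$.
\end{lemma}

\begin{proof}
Put $\varphi=1-\chi/\sigma^2$ and $\rho_\perp(v)=\rho(v)-v/\sigma^2$. Both $p$ and
$\chi p$ vanish at the ends of the support, and $(\chi p)'=-vp$. For
$w\in C^1(\RR)$, integration by parts under $p$ gives
\[
\EE w'=\EE[\rho w],\qquad\EE[\chi w']=\EE[V_1w],\qquad
\EE[\varphi w']=\EE[\rho_\perp w].
\]
Taking $w=1$ and $w(v)=v$ shows that $\rho$, $\varphi$ and $\rho_\perp$ are
centered and that $\EE[V_1\rho_\perp(V_1)]=0$. Since $\nabla u=\Pi\nabla u$,
\[
h^\top\nabla u=\sum_jh_j\frac{\chi(V_j)}{\sigma^2}\,\partial_ju
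+\sum_{i,j}\Pi_{ij}h_j\varphi(V_j)\,\partial_iu .
\]
Integrating each term by parts yields \eqref{eq:score} with
\[
\sS_h=\frac{h^\top V}{\sigma^2}+\sum_j\Pi_{jj}h_j\rho_\perp(V_j)
+\sum_{i\ne j}\Pi_{ij}h_j\rho(V_i)\varphi(V_j).
\]
The three parts are centered and uncorrelated. In the last part, terms belonging
to different unordered pairs $\{i,j\}$ are uncorrelated. Hence, with
$\kappa=\max\{\EE\rho_\perp^2,\,2\,\EE\rho^2\,\EE\varphi^2\}$,
\[
\EE\sS_h^2\le\sigma^{-2}\|h\|^2+\kappa\sum_{i,j}\Pi_{ij}^2h_j^2 .
\]
Finally, $\sum_i\Pi_{ij}^2=\Pi_{jj}$.
\end{proof}

\begin{lemma}[Elfving--Studden duality]\label{lem:design}
Let $\cN=\cE^\perp$ and $\Gamma=\Gamma(\cE)$, and let a bar denote projection
onto $\cN$.

\noindent (i) There is a square integrable $\cN$-valued function $H$ of $Z$ with
$\EE H^\top G=\Gamma$ and $\sup_{\alpha\in\cA}\|\alpha^\top H\|_2\le1$.

\noindent (ii) For each $\epsilon>0$ there are at most $r(r+1)/2+1$ points
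$\alpha_l\in\cA$ and weights $w_l>0$ such that
$Q=\sum_lw_l\bar\alpha_l\bar\alpha_l^\top$ is invertible on $\cN$ and
\[
\sum_lw_l\le\Gamma+\epsilon,\qquad
\EE\,\bar G^\top Q^{-1}\bar G\le\Gamma+\epsilon .
\]
\end{lemma}

\begin{proof}
(i) As a function of $G$, the infimum in Definition~\ref{def:price} is a seminorm
$\nu$ on $L^2\otimes\RR^r$. It is continuous because $\cA$ contains a basis. The
Hahn--Banach and Riesz theorems give $H$ with $\EE H^\top G=\nu(G)$ and
$|\EE H^\top G'|\le\nu(G')$ for all $G'$. Taking $G'$ with values in $\cE$ shows
that $H$ has values in $\cN$. Taking $G'=u\alpha$ shows that
$\|\alpha^\top H\|_2\le1$.

(ii) Take a representation with $\sum_l\|u_l\|_2<\Gamma+\epsilon$, and append a
basis from $\cA$ with $u_l=0$. Choose $w_l>\|u_l\|_2$ with sum at most
$\Gamma+\epsilon$. Then $Q$ is invertible on $\cN$, and for $\theta\in\cN$,
\[
(\theta^\top G)^2=\Big(\sum_lu_l\,\theta^\top\alpha_l\Big)^2
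\le\Big(\sum_l\frac{u_l^2}{w_l}\Big)\theta^\top Q\theta .
\]
So $\bar G^\top Q^{-1}\bar G\le\sum_lu_l^2/w_l$, whose mean is at most
$\sum_lw_l$. Carath\'eodory's theorem, applied in the space of symmetric
matrices, reduces the number of points without changing $Q$ or $\sum_lw_l$.
\end{proof}

\section{Proofs of Theorem \ref{thm:exact} and Corollary \ref{cor:small}}
\label{app:exact}

In the next two propositions, Conditions~\ref{cond:model} and~\ref{cond:reg} and
\eqref{eq:scaling} hold, and the sequences of cores, selectors and functions are
deterministic. We mostly suppress the index $n$.

\subsection{Lower Bound}

\begin{proposition}\label{prop:lower}
Suppose $\max_jP_{jj}=o(\sqrt\lambda)$. Let $\cN_n\to\cN$ be subspaces of $\RR^r$
such that $\|PA\theta\|^2=o(\lambda^{-1/2})$ uniformly over unit vectors
$\theta\in\cN_n$. Let $\Theta\in\RR^{K\times D}$ have $s$ nonzero columns, with
$\limsup s\sqrt\lambda\le\bar s$ for some $\bar s\in(0,\infty)$. Then for any
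measurable functions $f$, the predictors $g=f(U^\top X,\Theta X)$ satisfy
\[
\liminf\frac{\cR(g)}{\sqrt\lambda}\ge\frac{\sigma^2\Gamma(\cN^\perp)^2}{\bar s}.
\]
\end{proposition}

\begin{proof}
Smooth compactly supported functions are dense in the $L^2$ space of the law of
the inputs, so we may assume that each $f$ is of this kind.

{\em Step 1: the information about unresolved directions.}
For $z=(c,x)$ and $v\in\RR^{J^c}$, let $u_z(v)$ be the prediction at the input
$X_J=x$, $X_{J^c}=A_{J^c}c+v$. Then $g=u_Z(V_{J^c})$, and $V_{J^c}$ is independent
of $Z$. Restrict the columns of $U$ and the rows of $\Theta$ to $J^c$, and let
$\Pi$ project onto their span. We have $u_z=u_z\circ\Pi$ and
$\operatorname{tr}\Pi\le k+K=o(\lambda^{-1/2})$.

Let $S$ index the nonzero columns of $\Theta$, and let $T=S\cup J$. For
$\theta\in\cN_n$, define $h(\theta)\in\RR^{J^c}$ as follows. On $T\setminus J$ it
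equals $A\theta$. On $T^c$ it is the projection of $A_{T^c}\theta$ onto the column
space of $U_{T^c}$. This map is linear. The difference $A_{J^c}\theta-h(\theta)$
is supported on $T^c$ and is orthogonal to the columns of $U$, so $\Pi$
annihilates it. Therefore
\begin{equation}\label{eq:shift}
\theta^\top\nabla_cu_z=(A_{J^c}\theta)^\top\nabla_vu_z=h(\theta)^\top\nabla_vu_z .
\end{equation}

Let the columns of $\bar U$ be an orthonormal basis of the range of $P$. Then
$\|\bar U_T\|^2\le\omega:=\sum_{j\in T}P_{jj}$, and $\omega\to0$ because
$|T|=O(\lambda^{-1/2})$. So $\bar U_{T^c}^\top\bar U_{T^c}\succeq(1-\omega)I$, and
\[
\|h(\theta)_{T^c}\|\le\frac{\|\bar U_{T^c}^\top A_{T^c}\theta\|}{\sqrt{1-\omega}}
\le\frac{\|PA\theta\|+b\sqrt{\omega|T|}\,\|\theta\|}{\sqrt{1-\omega}}
=o(\lambda^{-1/4})\|\theta\| .
\]
On $T\setminus J$ we have $|h_j(\theta)|\le b\|\theta\|$. Combining these bounds
with Lemma~\ref{lem:info} and the bound on $\operatorname{tr}\Pi$, we obtain,
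uniformly in $\theta\in\cN_n$,
\begin{equation}\label{eq:infobound}
\EE\,\sS_{h(\theta)}^2\le\frac1{\sigma^2}\sum_{j\in S}(a_j^\top\theta)^2
+o(\lambda^{-1/2})\|\theta\|^2 .
\end{equation}

{\em Step 2: a van Trees argument.}
By Condition~\ref{cond:reg}, $Z$ has a fixed density $q$ that is continuous and
positive on an open set $O$ of probability one. Fix $\psi\in C_c^\infty(O;\cN)$,
not identically zero, and let $\psi_n$ be its projection onto $\cN_n$. Put
$H=\psi(Z)/q(Z)$ and $H_n=\psi_n(Z)/q(Z)$. These are bounded, and $H_n\to H$
uniformly.

Let $\mu(z)=\EE u_z(V_{J^c})$. Integration by parts in $c$ gives
\[
\EE H_n^\top G=\int\psi_n^\top\nabla_cF\,dz
=\int(\mu-F)\dv_c\psi_n\,dz+\int\psi_n^\top\nabla_c\mu\,dz .
\]
By \eqref{eq:shift}, \eqref{eq:score} and $\EE\sS_h=0$, we have
$\theta^\top\nabla_c\mu(z)=\EE[\{u_z(V_{J^c})-F(z)\}\sS_{h(\theta)}]$ for
$\theta\in\cN_n$. Hence
\[
\EE H_n^\top G=\EE\Big[\{g-F(Z)\}
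\Big\{\frac{\dv_c\psi_n(Z)}{q(Z)}+\sS_{h(H_n)}\Big\}\Big].
\]
The two terms in the second factor are orthogonal, since the second has mean zero
given $Z$. The first is bounded uniformly in $n$. The Cauchy--Schwarz inequality
and \eqref{eq:infobound}, applied conditionally on $Z$, give
\[
(\EE H_n^\top G)^2\le\cR(g)\Big\{\frac{s}{\sigma^2}
\sup_{\alpha\in\cA}\|\alpha^\top H_n\|_2^2+o(\lambda^{-1/2})\Big\}.
\]
Letting $n\to\infty$,
\begin{equation}\label{eq:vt}
\liminf\frac{\cR(g)}{\sqrt\lambda}\ge\frac{\sigma^2}{\bar s}\,
\frac{(\EE H^\top G)^2}{\sup_{\alpha\in\cA}\|\alpha^\top H\|_2^2}.
\end{equation}

{\em Step 3: optimizing the test field.}
We may assume $\Gamma(\cN^\perp)>0$. The measure $dz/q$ is locally finite on $O$,
so $C_c^\infty(O)$ is dense in $L^2(dz/q)$. Equivalently, the fields $\psi/q$ are
dense among square integrable $\cN$-valued functions of $Z$. The right side of
\eqref{eq:vt} is continuous at every $H\ne0$. So \eqref{eq:vt} holds for the field
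in Lemma~\ref{lem:design}(i), which proves the claim.
\end{proof}

\subsection{Upper Bound}

\begin{proposition}\label{prop:upper}
Under Condition~\ref{cond:core},
\[
\limsup\ \lambda^{-1/2}\inf_{f,\Theta}\{\cR(g_{f,\Theta})+\lambda\Psi(\Theta)\}
\le2\sigma\Gamma(\cE).
\]
\end{proposition}

\begin{proof}
Let $\cI^-$ act as the inverse of $A^\top PA$ on $\cE_n$, and as zero on
$\cN_n=\cE_n^\perp$. Put $\hat C_0=\cI^-A^\top PX$. By
Condition~\ref{cond:core}(ii)--(iii), this is a linear function of $U^\top X$ with
coefficients $O(n)$. It equals the projection of $C$ onto $\cE_n$ plus
$\zeta=\cI^-A^\top PV$, and
\[
\EE\|\zeta\|^2=\sigma^2\operatorname{tr}\cI^-=o(\sqrt\lambda).
\]

Fix $\epsilon>0$ and take $\alpha_l,w_l,Q$ from Lemma~\ref{lem:design}(ii). If
$\cE=\RR^r$, take no points. Put $s_l=\lceil\sigma w_l/\sqrt\lambda\rceil=o(D)$.
By Condition~\ref{cond:reg}(iii), there are disjoint sets $S_l\subset J^c$ of
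sizes $s_l$ whose mean rows $\alpha_{l,n}$ tend to $\alpha_l$. Let $Y_l$ and $v_l$
be the averages of $X$ and $V$ over $S_l$. Let $\Theta$ compute $X_J$ and the
$Y_l$. This needs at most $d+r^2\le K$ rows, and
\[
\lambda\Psi(\Theta)\le\lambda\Big(|J|+\sum_ls_l\Big)
\le\{\sigma(\Gamma(\cE)+\epsilon)+o(1)\}\sqrt\lambda .
\]

Let $\bar\alpha_{l,n}$ be the projection of $\alpha_{l,n}$ onto $\cN_n$, and put
$Q_n=\sum_lw_l\bar\alpha_{l,n}\bar\alpha_{l,n}^\top$. Its inverse on $\cN_n$
exists for large $n$ and tends to $Q^{-1}$. Define
\[
\hat C=\hat C_0+Q_n^{-1}\sum_lw_l\bar\alpha_{l,n}(Y_l-\alpha_{l,n}^\top\hat C_0).
\]
Since $Y_l-\alpha_{l,n}^\top\hat C_0=\bar\alpha_{l,n}^\top C+v_l-\alpha_{l,n}^\top\zeta$,
\[
\hat C-C=\xi+O(\|\zeta\|),\qquad\xi=Q_n^{-1}\sum_lw_l\bar\alpha_{l,n}v_l .
\]
The vector $\xi$ is centered and independent of $Z$. Its covariance is
$\sigma\sqrt\lambda\,\{Q^{-1}+o(1)\}$, and $\EE\|\xi\|^4=O(\lambda)$. In
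particular, $\PP(\|\hat C-C\|>1)=o(\sqrt\lambda)$. Taylor's formula gives
\[
F(\hat C,X_J)-F(Z)=G^\top\xi+O\big(\|\xi\|^{\min\{\beta,2\}}+\|\zeta\|\big).
\]
Because $\beta>1$, the remainder has second moment $o(\sqrt\lambda)$. The main
term has second moment
$\sigma\sqrt\lambda\,\{\EE\bar G^\top Q^{-1}\bar G+o(1)\}$. By
Lemma~\ref{lem:net} and \eqref{eq:scaling}, some $f\in\mathcal F$ satisfies
$\cR(g_{f,\Theta})\le\{\sigma(\Gamma(\cE)+\epsilon)+o(1)\}\sqrt\lambda$. Add the
penalty and let $\epsilon\downarrow0$.
\end{proof}

\subsection{Completion of the Proofs}

Write $x_n=\cR(\hat g)/\sqrt\lambda$ and $t_n=\hat s\sqrt\lambda$, and place all
the experiments on one probability space. It suffices to show that every
subsequence has a further subsequence along which the conclusion holds
eventually, almost surely. Choose the further subsequence so that the assumed
parts of Condition~\ref{cond:core} hold almost surely and, by the Borel--Cantelli
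lemma, so that the event of Lemma~\ref{lem:oracle} occurs eventually. We then
argue for a fixed outcome, to which the two propositions apply.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Put $\gamma=\sigma\Gamma(\cE)$. Choose $\delta>0$ with
$\delta+\sqrt{\gamma\delta}<\epsilon$, then $\eta$ with
$2\gamma(1+\eta)/(1-\eta)\le2\gamma+\delta$, and let $c_\epsilon$ be the constant
$c_\eta$ of Lemma~\ref{lem:oracle}. That lemma and
Proposition~\ref{prop:upper} show that $(x_n,t_n)$ is bounded, and that every
limit point $(x,t)$ has $x+t\le2\gamma+\delta$.

The selector $\hat\Theta^\circ$ has exactly $\hat s$ nonzero columns. By
\eqref{eq:threshold}, substituting it for $\hat\Theta$ changes the risk by
$O(1/n)=o(\sqrt\lambda)$. Apply Proposition~\ref{prop:lower} along a subsequence
converging to $(x,t)$, with $\cN_n=\cE_n^\perp$, and let $\bar s\downarrow t$.
This gives $xt\ge\gamma^2$. Hence
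\[
2\gamma\le x+t\le2\gamma+\delta,\qquad
(x-t)^2=(x+t)^2-4xt\le4\gamma\delta+\delta^2 .
\]
Both $x$ and $t$ are therefore within $\delta+\sqrt{\gamma\delta}<\epsilon$ of
$\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:small}]
By Theorem~\ref{thm:any} and \eqref{eq:scaling}, $x_n+t_n$ is eventually bounded
by a constant. Let $\cN_n$ be a subspace of $\ker(U^\top A)$ of dimension $r-k$.
Given a limit point $(x,t)$, pass to a subsequence converging to it on which also
$\cN_n\to\cN$. Let $\mu_{k+1}>0$ be the $(k+1)$th largest eigenvalue of
$\EE GG^\top$. As above, Proposition~\ref{prop:lower} and \eqref{eq:gammalow} give
\[
xt\ge\sigma^2\Gamma(\cN^\perp)^2\ge\sigma^2\mu_{k+1}/b^2 .
\]
So $x$ and $t$ are also bounded below by a positive constant.
\end{proof}

\section{Proof of Theorem \ref{thm:hosvd}}\label{app:hosvd}

Let $*$ denote the Hadamard product. The matrix $\Sigma=\EE CC^\top$ is positive
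definite, since $C$ has a density. For a tuple $\Omega$ of positive semidefinite
matrices with positive diagonals, put
\[
\Sigma_m=\Sigma*\big(\mathop{*}_{m'\ne m}\Omega_{m'}\big),\qquad
T_m=\Omega_m^{1/2}\Sigma_m\Omega_m^{1/2}.
\]
By the Schur product theorem, $\Sigma_m$ is positive definite. Suppose that each
$T_m$ has a gap after its $k_m$th largest eigenvalue, where the $(R+1)$th is taken
to be zero. Let $\Pi_m$ project onto its $k_m$ leading eigenvectors, and define
\begin{equation}\label{eq:G}
\cG(\Omega)=\mathop{*}_{m=1}^M\big(\Omega_m^{1/2}\Pi_m\Omega_m^{1/2}\big).
\end{equation}
This matrix has rank at most $k_*=\min\{k,R\}$. It is defined and continuous near
any tuple at which the gaps are present.

\smallskip\noindent{\em Step 1: one tuple of maximal rank.}
Take $0<t_1<\cdots<t_R$. Let $\Phi_m\in\RR^{k_m\times R}$ have entries
$(\Phi_m)_{ij}=t_j^{(i-1)k_1\cdots k_{m-1}}$, and put
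$\Omega_m^0=\Phi_m^\top\Phi_m$. This matrix has rank $k_m$ and a positive
diagonal. At $\Omega^0$, the matrix $T_m$ has the same range as $\Omega_m^0$. So
the gaps are present, and $\Pi_m$ projects onto that range. Thus
$\cG(\Omega^0)=\mathop{*}_m\Omega_m^0$, which is the Gram matrix of the
Khatri--Rao product of the $\Phi_m$. Up to the order of its rows, that product is
the Vandermonde matrix $(t_j^{i-1})_{i\le k,\,j\le R}$. Hence $\cG$ has rank $k_*$
at $\Omega^0$, and so at all nearby tuples.

\smallskip\noindent{\em Step 2: almost every tuple.}
Let $\cO$ be the open set of positive definite tuples for which every $T_m$ has
simple spectrum. The matrix $T_m$ has the same spectrum as
$\Sigma_m^{1/2}\Omega_m\Sigma_m^{1/2}$. Since $\Sigma_m$ does not involve
$\Omega_m$, replacing $\Omega_m$ by this matrix is a diffeomorphism of the cone of
positive definite tuples. The real symmetric matrices with a repeated eigenvalue
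form a finite union of submanifolds of codimension at least two
\citep{neumann1929}. The same is therefore true of the complement of $\cO$ in the
cone. It follows that $\cO$ is dense, connected, and of full measure.

On $\cO$ the map $\cG$ is real analytic, and so is the sum of the squares of its
minors of order $k_*$. By Step 1 and density, this sum is not identically zero.
It therefore vanishes only on a null set. From now on, fix $\Omega\in\cO$ with
$\rank\cG(\Omega)=k_*$.

\smallskip\noindent{\em Step 3: the sample HOSVD.}
Put $\Omega_{m,n}=A_m^\top A_m/D_m$, and write
$A_m=\sqrt{D_m}\,\bar A_m\Omega_{m,n}^{1/2}$, where $\bar A_m$ has orthonormal
columns. The rows of $\bar A_m$ have norm $O(D_m^{-1/2})$. Let $T_{m,n}$ and
$\Pi_{m,n}$ be evaluated at the tuple $(\Omega_{m,n})_m$. The signal part of
$\cX_{(m)}$ is $A_m\operatorname{diag}(C)A_{-m}^\top$, where $A_{-m}$ is the
Khatri--Rao product of the other factor matrices. Hence
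\[
\frac1D\,\EE\,\cX_{(m)}\cX_{(m)}^\top
=\bar A_mT_{m,n}\bar A_m^\top+\frac{\sigma^2}{D_m}I .
\]
The leading $k_m$-dimensional eigenprojection of this matrix is
$P_m^0=\bar A_m\Pi_{m,n}\bar A_m^\top$, and the eigengap is bounded away from zero
for large $n$. Each $D^{-1}\cX_{i(m)}\cX_{i(m)}^\top$ has Frobenius norm at most
$b^2$, so the sample mean is within $O_p(n^{-1/2})$ of its expectation. With
$P^0=\bigotimes_mP_m^0$, the Davis--Kahan theorem gives
$\|P-P^0\|=O_p(n^{-1/2})$.

Since $P_{jj}=\|Pe_j\|^2$ and $P_{jj}^0=O(1/D)$, we get
$\max_jP_{jj}=O_p(D^{-1}+n^{-1})=o_p(\sqrt\lambda)$. This is
Condition~\ref{cond:core}(i). Next, $\|A\|^2\le b^2D$, so
\[
\frac1DA^\top PA=\mathop{*}_{m=1}^M\Big(\frac1{D_m}A_m^\top P_m^0A_m\Big)+o_p(1)
=\cG(\Omega)+o_p(1).
\]
The left side always has rank at most $k_*$, and the limit has rank $k_*$. With
probability tending to one, $A^\top PA$ thus has $k_*$ eigenvalues of order
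$D\gg\lambda^{-1/2}$, and the others are zero. This gives
Condition~\ref{cond:core}(ii), with $\cE$ the range of $\cG(\Omega)$. Part (iii)
holds because $U$ has orthonormal columns.

Finally, let $k\ge R$. With probability tending to one,
$\hat C=(A^\top PA)^{-1}A^\top PX$ is defined and, for a new observation,
$\EE\|\hat C-C\|^2=\sigma^2\operatorname{tr}(A^\top PA)^{-1}=O(1/D)$. Let $\Theta$
compute $X_J$ only. Lemmas~\ref{lem:net} and~\ref{lem:oracle} then give the stated
risk bound. \qed

\end{document}
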